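# Partial restarts for handling infeasibility in large sparse nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract** When a local solver ends at an infeasible point, the usual remedy is a new random initial point. For a sparse problem with $N$ blocks of constraints this may take exponentially many runs. We consider independent initial blocks and a solver whose success at each block depends only on the initial values within distance $r$ in the sparsity graph. A truncated Augmented Lagrangian run with prescribed projected gradient steps has this property. Given $q\in(0,1)$, our restart strategy makes $O(q^{-1}\ln(e/q)\ln N)$ runs. With high probability it returns either an initial point for which every block passes a local feasibility test, or a ball of radius $O(r\ln(e/q))$ on which an ordinary run succeeds with probability less than $q$. The graph is arbitrary, $q$ may be small, and the radius is optimal up to a constant factor. For smooth constraints we give a test that implies exact feasibility when all blocks pass it. Under uniform bounds on the data and subexponential growth of the graph, the radius of this test does not depend on $N$.

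**Keywords** Nonlinear programming · Infeasibility · Augmented Lagrangians · Multistart · Local lemma

## 1 Introduction

A local optimization method that stops at an infeasible point leaves its user in doubt. The constraints may be inconsistent, or the initial point may have been unlucky. Martínez and Prudente [13] argued that such runs should end early, so that other initial points can be tried. They modified the Augmented Lagrangian method of [1] accordingly, and conjectured that early failure would make repeated runs more reliable.

For large problems there is an obstacle. The feasible test problems of [13] consist of many copies of a problem in two variables. If each of $N$ copies succeeds independently with probability $q<1$, a run succeeds with probability $q^N$. Cheaper runs cannot compensate for this, and neither can optimal cutoff times [12].

With independent copies, one simply redraws those that failed. With coupled blocks, a repair may destroy its neighbors, and it is not even clear that local successes can be combined into a feasible point. We ask when the number of runs is governed by the reliability of the solver on small parts of the problem.

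Suppose that information travels at most a distance $r$ during a run. We prove that, *if every ball of radius $r(6+504\ln(1/q))$ in the sparsity graph succeeds with probability at least $q$, then all the blocks can succeed together, and $O(q^{-1}\ln(e/q)\ln N)$ runs find a suitable initial point with high probability*. The hypothesis need not be checked in advance. With high probability, the strategy either succeeds or exhibits a ball that violates it (Theorem 3.1). If the radius is divided by a large enough absolute constant, the problem may be infeasible, and deciding this is NP-hard (Theorem 4.1). For the runs studied here, $r$ grows linearly with the number of steps. So the length of a run determines not only its cost, but also the size of the parts on which the solver must be reliable.

Infeasibility detection and the behavior of a single run have been studied in [4–6, 10], among others. For nonconvex problems with local subproblem solvers, these analyses allow a run to end at an infeasible stationary point. Results that exclude this outcome need further hypotheses, such as the nearly feasible initial point in [9]. Redrawing the variables of violated constraints is a known heuristic, used for instance in Packmol [14].

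The closest theoretical results are the local lemma of Erdős and Lovász [8] and its algorithmic form by Moser and Tardos [15]. Chang and Pettie [7] applied the lemma to the random bits of a distributed algorithm, and we borrow this point of view. These results need failures to be unlikely. Even Shearer's criterion [18], which is optimal in terms of individual probabilities and the dependency graph, cannot hold if two adjacent events have probabilities adding up to more than one. Theorem 3.1 is a local lemma of a different kind, which we have not found in the literature. It allows many overlapping failures of probability close to one and involves no degree bound. It does not contain the classical lemma.

The proof grows clusters around the difficult constraints and conditions on their success. Reimer's inequality [16] then reduces the remaining problem to [15]. Growing regions and treating difficult components separately are ideas that go back to [2, 3]. To obtain exact feasibility we combine Robinson's approach to Newton's method [17] with overlapping subdomains. Locality in graph-structured nonlinear programs is studied in [19], and slowly varying partitions of unity are familiar in coarse geometry [21].

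*Notation* The symbol $\|\cdot\|$ denotes the maximum norm and its operator norm. The positive part of $v$ is $v_+$, and $P$ is the projection on the box $\Omega$. In the sparsity graph, $B(i,s)$ is the set of vertices within distance $s$ of $i$, and $b(s)=\max_i|B(i,s)|$.

## 2 Algorithm

Consider a graph on $V=\{1,\dots,N\}$, whose vertices we call *sites*, and the problem

$$
\text{Minimize } \sum_{i\in V}f_i(x)\quad\text{subject to}\quad h_i(x)=0,\quad g_i(x)\le0,\quad x_i\in\Omega_i\qquad(i\in V). \tag{1}
$$

Here $x_i$ is a block of variables, $\Omega_i$ is a compact box, and $\Omega=\prod_i\Omega_i$. The functions $f_i,h_i,g_i$ are continuously differentiable and depend only on the blocks in $B(i,1)$. The constraints may be vector valued.

We write $c_i=(h_i,g_i)$ and express the constraints as $c_i(x)\in Q_i$, where $Q_i$ is a product of copies of $\{0\}$ and $(-\infty,0]$. Put $Q=\prod_iQ_i$, $v_i(x)=\operatorname{dist}(c_i(x),Q_i)$ and $v(x)=\max_iv_i(x)$. The Augmented Lagrangian is

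$$
L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|_2^2+\|(g(x)+\mu/\rho)_+\|_2^2\Big).
$$

**Algorithm 2.1** (Short run)

Fix safeguards $\lambda_{\min}\le0\le\lambda_{\max}$ and $\mu_{\max}\ge0$. Given $\xi\in\Omega$, set $x=\xi$, $\lambda=0$, $\mu=0$. Execute a prescribed finite list of operations of the following two types, and return $x$.

- *Gradient step.* Replace $x$ by $P(x-s\nabla_xL_\rho(x,\lambda,\mu))$.
- *Multiplier update.* Replace $\lambda$ and $\mu$ by the componentwise projections of $\lambda+\rho h(x)$ and $\mu+\rho g(x)$ on $[\lambda_{\min},\lambda_{\max}]$ and $[0,\mu_{\max}]$.

Each operation has its own prescribed parameters $s,\rho>0$. We call the list a *schedule* and denote its number of gradient steps by $T$. A schedule may be recorded from a pilot run of the adaptive method of [13] with a projected gradient subproblem solver. It must then stay fixed, because adaptive global parameters would couple all the sites.

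**Lemma 2.1** *The block $x_i$ returned by Algorithm 2.1 depends only on the blocks $\xi_j$ with $j\in B(i,2T)$.*

*Proof* We claim that, when $t$ gradient steps have been made, $x_i$ depends only on $B(i,2t)$ and the multipliers of site $i$ depend only on $B(i,2t+1)$. A multiplier update at $i$ reads its own multipliers and the variables in $B(i,1)$. A gradient step at $i$ reads the variables in $B(i,2)$ and the multipliers in $B(i,1)$. The claim follows by induction. □

At the end of a run, each site is submitted to a test. The simplest is the *residual test* $v_i(x)\le\eta$, where $\eta\ge0$. If all sites pass it, $x$ is feasible with tolerance $\eta$. We now give a second test, which yields exact feasibility. Assume that

$$
\|c'(x)\|\le\Lambda,\qquad\|c'(x)-c'(y)\|\le\Lambda\|x-y\|\qquad(x,y\in\Omega), \tag{2}
$$

and choose $\sigma,\delta>0$ and a positive integer $R$ such that

$$
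\delta\le\frac{\sigma}{10\Lambda},\qquad b(R)+1\le\vartheta^R,\quad\text{where }\vartheta=1+\frac{\sigma}{16\Lambda}. \tag{3}
$$

Such an $R$ always exists. If $b$ has a fixed subexponential bound, as on chains and grids, then $R$ depends only on that bound and on $\Lambda/\sigma$.

Let $D=\{d:\|d\|\le\delta,\ x+d\in\Omega\}$. Site $i$ passes the *linearization test* at $x$ if, for every $w$ with $\|w\|\le\sigma\delta$, there exists $d\in D$ such that

$$
c_j(x)+c_j'(x)d+w_j\in Q_j\qquad\text{for all }j\in B(i,R). \tag{4}
$$

This is a quantitative form of Robinson's constraint qualification, and it involves only the variables in $B(i,R+1)$. By convexity it amounts to finitely many linear programs on that ball.

For example, suppose that there are only equality constraints and that these variables are at least $\delta$ away from their bounds. The test is passed if the residuals on $B(i,R)$ are at most $\sigma\delta$ and the corresponding Jacobian has a right inverse of norm at most $1/(2\sigma)$.

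**Lemma 2.2** *Under (3), there are weights $\chi_i(j)\ge0$, vanishing for $j\notin B(i,R)$, such that $\sum_i\chi_i(j)=1$ for all $j$ and*

$$
\sum_i|\chi_i(j)-\chi_i(j')|\le\frac{\sigma}{4\Lambda}\qquad\text{whenever $j$ and $j'$ are adjacent.}
$$

*Proof* Put $a_i(j)=(\vartheta^{R-\operatorname{dist}(i,j)}-1)_+$, $a(j)=\sum_ia_i(j)$ and $\chi_i(j)=a_i(j)/a(j)$. Then $a(j)\ge\vartheta^R-1\ge b(R)$.

For adjacent $j,j'$, the difference $|a_i(j)-a_i(j')|$ is at most $(\vartheta-1)(a_i(j)+1)$, and it vanishes for $i\notin B(j,R)$. Its sum over $i$ is therefore at most $2(\vartheta-1)a(j)$. Hence

$$
\sum_i|\chi_i(j)-\chi_i(j')|\le\frac{2}{a(j)}\sum_i|a_i(j)-a_i(j')|\le4(\vartheta-1).\qquad\square
$$

**Lemma 2.3** *Assume (2) and (3), and suppose that every site passes the linearization test at $x\in\Omega$. Then there is a feasible point $x^*$ with $\|x^*-x\|\le4v(x)/\sigma$. It is the limit of points $y^k\in\Omega$ with $v(y^k)\le2^{-k}v(x)$, each obtained from the previous one by solving one system (4) per site.*

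*Proof* Let $J=c'(x)$. Given $w$ with $\|w\|\le\sigma\delta$, let $d^{(i)}\in D$ solve (4), and define $\bar d_j=\sum_i\chi_i(j)d^{(i)}_j$. Since $D$ is a box, $\bar d\in D$.

For fixed $j$, the vector $\sum_i\chi_i(j)d^{(i)}$ satisfies the inclusion in (4) at site $j$, by convexity. By Lemma 2.2, it differs from $\bar d$ on $B(j,1)$ by at most $\sigma\delta/(4\Lambda)$. Thus

$$
\operatorname{dist}\big(c(x)+J\bar d+w,\,Q\big)\le\sigma\delta/4. \tag{5}
$$

Start with $y^0=x$. Suppose that $y^k=x+d$ with $d\in D$, and put $\nu=v(y^k)$. If $\nu=0$, take $y^{k+1}=y^k$. Otherwise write $c(y^k)=p+z$ with $p\in Q$ and $\|z\|=\nu$. Compute $\bar d$ for $w=\sigma\delta z/\nu$, and set

$$
\alpha=\frac{\nu}{\nu+\sigma\delta},\qquad y^{k+1}=x+(1-\alpha)d+\alpha\bar d\in x+D.
$$

Let $\bar J$ be the mean of $c'$ on the segment $[y^k,y^{k+1}]$. Then $\|\bar J-J\|\le\Lambda\delta$, so the vector

$$
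\zeta=c(y^k)-c(x)-Jd+(\bar J-J)(\bar d-d)
$$

has norm at most $\frac52\Lambda\delta^2\le\sigma\delta/4$. Since $(1-\alpha)z=\alpha w$,

$$
c(y^{k+1})=c(y^k)+\alpha\bar J(\bar d-d)=(1-\alpha)p+\alpha\big(c(x)+J\bar d+w+\zeta\big).
$$

By (5), $v(y^{k+1})\le\alpha\sigma\delta/2\le\nu/2$. Moreover, $\|y^{k+1}-y^k\|\le2\alpha\delta\le2\nu/\sigma$. Summing over $k$ completes the proof. □

These points prevent the method of [13] from ending at an infeasible point. The device is known when an exactly feasible point is available [11].

**Lemma 2.4** *Let $y^k\in\Omega$ and $v(y^k)\to0$. Apply the adaptive algorithm of [13] with a monotone subproblem solver satisfying its convergence requirements [13, (17)–(18)]. Start the $k$-th subproblem at whichever of $x^{k-1}$ and $y^k$ has the smaller Augmented Lagrangian. Then every limit point of the outer iterates, or of the inner iterates if some subproblem never ends, is feasible. It is a KKT point if it satisfies the Constant Positive Linear Dependence (CPLD) condition.*

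*Proof* By Theorems 3.1 and 3.2 of [13], limit points are feasible KKT points if the penalty parameters are bounded or a subproblem never ends. The same theorems show that feasible limit points satisfying CPLD are always KKT points.

In the remaining case, $\rho_k\to\infty$. The multipliers are bounded, so $L_{\rho_k}/\rho_k$ converges uniformly on $\Omega$ to $\Phi=\frac12(\|h\|_2^2+\|g_+\|_2^2)$. Therefore $\Phi(x^k)\le\Phi(y^k)+o(1)\to0$. □

It remains to find an initial point for which all the sites pass.

## 3 A partial restart strategy

Let the initial blocks $\xi_i$ be independent, with arbitrary distributions. A site is *resolved* if it passes the test at the end of the run from $\xi$. We use only the following property of the solver and the test.

**Assumption A** *There is an integer $r\ge1$ such that, for every $i$, the event that $i$ is resolved is determined by the blocks $\xi_j$ with $j\in S_i:=B(i,r)$.*

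By Lemma 2.1, this holds with $r=2T+1$ for the residual test and $r=2T+R+1$ for the linearization test. Componentwise tests for approximate KKT conditions are covered in the same way. So is a fixed number of sweeps in which any solver is applied separately to subgraphs of bounded diameter, with the other variables frozen.

For $U\subseteq V$, let $\pi(U)$ be the probability that all the sites of $U$ are resolved. Ordinary multistart needs $1/\pi(V)$ runs on average. If each site is unresolved with probability at least $p$, a maximal family of disjoint sets $S_i$ shows that $\pi(V)\le(1-p)^{N/b(2r)}$.

Let $\Gamma$ be the graph in which distinct sites $i,j$ are adjacent when $S_i\cap S_j\ne\emptyset$. Its ball of radius $t$ around $i$ is $B(i,2rt)$. In this section, adjacency, paths and components refer to $\Gamma$ unless otherwise stated. Two sets are *separated* if they are disjoint and no edge joins them. For separated sets, $\pi(U\cup U')=\pi(U)\pi(U')$.

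The strategy builds a set $H$ of difficult sites and conditions on their success. If $\pi(H)>0$, let $\Pr_H$ be the law of $\xi$ given that all of $H$ is resolved. We collect the initial blocks into *groups*. Each component $K$ of $H$ gives the group indexed by $S(K)=\bigcup_{i\in K}S_i$, and each remaining block is a group by itself. The groups are independent under $\Pr_H$.

A site $j\notin H$ *uses* the groups that $S_j$ meets. Let $\Gamma_H$ be the graph on $V\setminus H$ that joins two sites when they use a common group. Equivalently, the two sites are adjacent in $\Gamma$, or both are adjacent to the same component of $H$. We write $d_H$ for the distance in $\Gamma_H$, and define

$$
W_H(j)=\{i\notin H:d_H(i,j)\le3\},\qquad u_H(j)=\Pr\nolimits_H\big(\text{some site of }W_H(j)\text{ is unresolved}\big).
$$

Let $K_H(j)$ be the union of $W_H(j)$ and the components $K_1,\dots,K_a$ of $H$ adjacent to it. This set is connected and separated from the other components of $H$. Hence

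$$
\pi(K_H(j))=(1-u_H(j))\,\pi(K_1)\cdots\pi(K_a). \tag{6}
$$

Finally, a site $j\notin H$ is *leading* if it is unresolved and all its $\Gamma_H$-neighbors with smaller index are resolved. If some site outside $H$ is unresolved, the first such site is leading. The event that $j$ is leading is determined by the set $\mathcal G_j$ of groups used by $j$ or by its $\Gamma_H$-neighbors.

**Algorithm 3.1**

Let $q,\beta\in(0,1)$, and put

$$
m=\lfloor9\ln(1/q)\rfloor,\qquad\ell=2r(3+28m),\qquad M=\lceil1568\ln(8N^2/\beta)\rceil. \tag{7}
$$

To *draw a batch*, make $\lceil2M/q\rceil$ runs from new independent initial points. For each component $K$ of $H$, keep the restrictions to $S(K)$ of the first $M$ initial points that resolve all of $K$. If some $K$ has fewer than $M$, stop the algorithm and *report* a site of $K$. Otherwise assemble $M$ points. The $s$-th point consists of the $s$-th restriction kept for each component, together with new independent values for the other blocks.

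Initialize $H=Z=\emptyset$ and $A=V$.

**Step 1.** Draw a batch.

**Step 2.** Make a run from each point of the batch. Flag $j\in A$ if more than $M/8$ of these runs leave a site of $W_H(j)$ unresolved. If no site is flagged, go to Step 4.

**Step 3.** Choose a maximal set $Y$ of flagged sites with mutual distances $d_H\ge8$. Set

$$
H'=H\cup\bigcup_{j\in Y}W_H(j),\qquad A\leftarrow\{i\notin H':d_H(i,Y)\le7\},
$$

and then $H\leftarrow H'$, $Z\leftarrow Z\cup Y$. If, for some $i$, the components of $H$ contained in $B(i,\ell)$ hold more than $m$ sites of $Z$ in total, stop and *report* $i$. Otherwise go to Step 1.

**Step 4.** Draw a new batch $\xi^1,\dots,\xi^M$ and set $\xi=\xi^1$. For $s=1,\dots,M$, do the following.

- Make a run from $\xi$. If all sites are resolved, stop and *return* $\xi$.
- If $s=M$, stop without an answer.
- Choose a maximal family of leading sites whose sets $\mathcal G_j$ are pairwise disjoint. Replace these groups of $\xi$ by their values in $\xi^{s+1}$.

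The sets $S(K)$ are disjoint. Given which runs resolve which components, the kept restrictions are therefore independent and have the required conditional laws. So, given the past and the completion of a batch, its points are independent with law $\Pr_H$. Almost surely, a batch is completed only if $\pi(H)>0$.

Our first lemma shows that Step 4 works once all the numbers $u_H(j)$ are small. The degrees of $\Gamma_H$ may be very large, which is the reason for introducing leading sites.

**Lemma 3.1** *Suppose that $u_H(j)\le1/7$ for all $j\notin H$ when Step 4 begins. Then Step 4 stops without an answer with probability at most $N(2/3)^M$.*

*Proof* Let $p_i=\Pr_H(i\text{ is leading})$. Fix $j\notin H$. Let $E_k$ be the event that $W_H(j)$ contains $k$ unresolved sites that are pairwise nonadjacent in $\Gamma_H$.

Reimer's inequality [16] states that $\Pr(E\,\square\,E')\le\Pr(E)\Pr(E')$ in a finite product space. Here $E\,\square\,E'$ is the event that $E$ and $E'$ are forced by the values of two disjoint sets of coordinates. Nonadjacent sites use disjoint sets of groups, so $E_k\subseteq E_{k-1}\square E_1$. If the groups take finitely many values, it follows that

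$$
\Pr\nolimits_H(E_k)\le\Pr\nolimits_H(E_1)^k.
$$

In general, approximate in probability each event "$i$ is unresolved" by a finite union of product sets in the groups used by $i$. The approximating events live in a finite product space, and the displayed inequality passes to the limit.

Leading sites are pairwise nonadjacent in $\Gamma_H$. Their expected number in $W_H(j)$ therefore satisfies

$$
\sum_{i\in W_H(j)}p_i\le\sum_{k\ge1}\Pr\nolimits_H(E_k)\le\sum_{k\ge1}7^{-k}=\frac16. \tag{8}
$$

We now use the following result [15, Theorem 1.3 and its proof in Sect. 4]. Consider finitely many events with probabilities $p_j$, each determined by a specified set of independent variables. Write $i\sim j$ if $i\ne j$ and their sets meet. Suppose that $\theta,\omega_j\in(0,1)$ satisfy

$$
p_j\le\theta\,\omega_j\prod_{i\sim j}(1-\omega_i)\qquad\text{for all }j.
$$

In each round, resample the variables of a maximal family of occurring events with disjoint sets. Then the probability that at least $k$ rounds are needed to avoid all the events is at most $\theta^k\sum_j\omega_j/(1-\omega_j)$.

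Step 4 is this procedure for the events "$j$ is leading", with the groups as variables. Events of probability zero almost surely never occur and can be discarded. If $\mathcal G_i$ meets $\mathcal G_j$, then $i\in W_H(j)$. Take $\omega_j=3p_j$. By (8), $\omega_j\le1/2$ and $\prod_{i\sim j}(1-\omega_i)\ge1/2$, so $\theta=2/3$ is admissible.

The sites of $H$ are resolved throughout Step 4. Hence all sites are resolved as soon as none is leading, and stopping without an answer means that at least $M$ rounds are needed. □

The next two lemmas describe the growth of $H$. They hold regardless of which sites are flagged.

**Lemma 3.2** *Consider an execution of Step 3 that turns $H$ into $H'$.*

*(a) The components of $H'$ are the sets $K_H(j)$, $j\in Y$, which are distinct, and the components of $H$ contained in none of them.*

*(b) If $i\notin H$, $d_H(i,Y)\ge8$ and $\pi(H')>0$, then $i\notin H'$ and $u_{H'}(i)=u_H(i)$.*

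*Proof* If $d_H(i,j)\ge8$, the $d_H$-distance between $W_H(i)$ and $W_H(j)$ is at least 2. These sets are then separated, and no component of $H$ is adjacent to both. So $K_H(i)$ and $K_H(j)$ are separated, which gives (a).

In (b), the same argument shows that $W_H(i)$ is separated from every new component. Each of its sites is thus adjacent to the same components before and after the step. The $\Gamma_H$-neighbors of these sites are at $d_H$-distance at least 4 from $Y$, so they remain outside $H'$. Consequently $W_{H'}(i)=W_H(i)$, with the same adjacent components, and (6) gives the result. □

For $U\subseteq V$ we write $z(U)=|U\cap Z|$.

**Lemma 3.3** *The following statements hold.*

*(a) Any two sites of a component $K$ of $H$ are joined in $K$ by a path with at most $7z(K)$ sites.*

*(b) Whenever Step 3 ends without a report, every component satisfies $z(K)\le m$.*

*(c) Step 3 ends without a report at most $m$ times.*

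*Proof* We prove (a) and (b) by induction. Let $K=K_H(j)$ be a new component, and let $K_1,\dots,K_a$ be the old components that it contains. Then $z(K)=1+\sum_sz(K_s)$.

Contract each $K_s$ to a point. Any two points of the contracted set are joined by a walk through $j$ that visits at most seven sites of $W_H(j)$. Shorten this walk to a path, and expand the contracted components using the inductive hypothesis. The resulting path has at most $7+7\sum_sz(K_s)$ sites. This proves (a).

Each site of $K$ is reached from $j$ through at most four sites of $W_H(j)$, including $j$, and at most four old components. By induction, its distance from $j$ in $\Gamma$ is at most $3+28m$. Thus $K\subseteq B(j,\ell)$, and $z(K)>m$ would cause a report. This proves (b), and also (c) when $m=0$.

Let $m\ge1$, and suppose that Step 3 has just ended without a report for the $(m+1)$-th time. By the definition of $A$, we can trace backwards distinct sites $j_{m+1},\dots,j_1$ of $Z$, with $j_s$ chosen at the $s$-th execution. Consecutive ones were within $d_H$-distance 7, for the set $H$ at the beginning of the earlier execution. They are therefore joined by a path with at most six sites outside the present $H$.

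Hence there is a connected set $U$ with $z(U)>m$ that consists of whole components of $H$ and at most $6m$ other sites. Assemble $U$ by adding one component or one outside site at a time, always keeping the set connected. Let $U'$ be the first set obtained with $z(U')>m$. By (b), $z(U')\le2m$. By (a), any two sites of $U'$ are joined by a path with at most $6m+14m$ sites. So $U'\subseteq B(i,\ell)$ for any $i\in U'$, and Step 3 would have made a report. This contradiction proves (c). □

We can now prove the main result.

**Theorem 3.1** *Suppose that the initial blocks are independent and that Assumption A holds. Let $q,\beta\in(0,1)$, and let $m,\ell,M$ be given by (7), so that $\ell\le r(6+504\ln(1/q))$. Algorithm 3.1 makes at most*

$$
\frac{4(m+2)M}{q}=O\Big(\frac1q\,\ln\frac eq\,\ln\frac{2N}\beta\Big)
$$

*runs. With probability at least $1-\beta$, one of the following occurs:*

- *it returns an initial point for which all the sites are resolved;*
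- *it reports a site $i$ such that $\pi(B(i,\ell))<q$.*

*In particular, if $\pi(B(i,\ell))\ge q$ for every $i$, then an initial point that resolves all the sites exists, and one is found with probability at least $1-\beta$.*

*Proof* By Lemma 3.3(c), at most $m+2$ batches are drawn. Each accounts for at most $\lceil2M/q\rceil+M\le4M/q$ runs.

Step 3 always enlarges $H$, so Step 2 is executed at most $N+1\le2N$ times. By Hoeffding's inequality, applied conditionally on the past, a frequency observed in Step 2 differs from $u_H(j)$ by more than $1/56$ with probability at most $2e^{-M/1568}\le\beta/(4N^2)$. Thus, outside an event of probability at most $\beta/2$, every execution of Step 2 satisfies

$$
u_H(j)>\tfrac3{28}\ \text{ for flagged }j,\qquad u_H(j)\le\tfrac17\ \text{ for unflagged }j\in A. \tag{9}
$$

By Chernoff's bound, a component with $\pi(K)\ge q$ is resolved fewer than $M$ times in a batch with probability at most $e^{-M/4}$. There are at most $N(N+2)$ pairs of a component and a batch. So the probability that this ever happens is at most $3N^2e^{-M/4}\le\beta/4$. We exclude these two exceptional events and examine the ways in which the algorithm can end.

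Suppose that a batch reports $i\in K$. Then $\pi(K)<q$. By Lemma 3.3(a) and (b), $K\subseteq B(i,\ell)$, so $\pi(B(i,\ell))<q$.

Suppose that Step 3 reports $i$. Since $25/28<e^{-1/9}$, relations (6) and (9) and Lemma 3.2(a) give, by induction,

$$
\pi(K)\le e^{-z(K)/9}\qquad\text{for every component }K\text{ of }H.
$$

Multiplying over the components contained in $B(i,\ell)$, we get $\pi(B(i,\ell))\le e^{-(m+1)/9}<q$.

Finally, we claim that $u_H(i)\le1/7$ for all $i\notin H\cup A$ whenever Step 2 begins. This is trivial initially. If it holds at the beginning of Step 2, then by (9) every unflagged site outside $H$ satisfies the bound. By the maximality of $Y$, a site $i$ with $d_H(i,Y)\ge8$ is unflagged. These are exactly the sites that lie outside $H\cup A$ after Step 3, and Lemma 3.2(b) shows that their bound is preserved. This proves the claim.

When no site is flagged, the hypothesis of Lemma 3.1 therefore holds. The probability of entering Step 4 in this situation and stopping without an answer is at most $N(2/3)^M\le\beta/4$. The three exceptional probabilities add up to at most $\beta$. □

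The proof uses nothing about the sets $S_i$ except their intersection graph. It thus gives a statement about any finite family of events, each determined by a specified set of independent variables. *If, for some $q\in(0,1)$, the events within distance $3+28\lfloor9\ln(1/q)\rfloor$ of any given one in this graph are jointly avoided with probability at least $q$, then all the events can be avoided.*

For problem (1) we obtain the following consequence.

**Theorem 3.2** *Assume (2) and (3). Use Algorithm 2.1 with any fixed schedule, independent initial blocks and the linearization test, so that $r=2T+R+1$. Suppose that $\pi(B(i,\ell))\ge q$ for all $i$, with $\ell$ given by (7). Then:*

- *Problem (1) is feasible.*
- *With probability at least $1-\beta$, and within the number of runs in Theorem 3.1, Algorithm 3.1 finds a run from whose output the iteration of Lemma 2.3 converges to a feasible point. Each iteration at least halves the maximal violation.*
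- *In that case, the method of [13], used as in Lemma 2.4, has only feasible limit points. Those that satisfy CPLD are KKT points.*

*Proof* Apply Theorem 3.1, and then Lemmas 2.3 and 2.4. □

Conversely, if (1) is infeasible, no run passes the linearization test everywhere. Algorithm 3.1 then reports, with probability at least $1-\beta$, a ball on which runs succeed with probability less than $q$. Such a report does not prove infeasibility, but it locates a reproducible difficulty.

## 4 Examples

### 4.1 Feasible examples

For the feasible test problems of [13], take each pair of variables as a site. The graph has no edges, so every ball is a single site. If a short run resolves one site with probability $q\in(0,1)$, the hypothesis of Theorem 3.1 holds with this $q$, whereas $\pi(V)=q^N$.

For coupled families of variable size, one size can settle all the larger ones. Consider the periodic grids $(\mathbb Z/n\mathbb Z)^d$, with the same data, schedule, test and initial distribution at all sites and for all $n$. The outcome on $B(i,\ell)$ is a fixed function of the initial blocks in $B(i,\ell+r)$, so its law is the same for all $n>2(\ell+r)$. If an ordinary short run resolves all the sites with probability at least $q$ for one such $n$, the hypothesis of Theorem 3.1 holds for all of them. For $q=0.9$ we have $m=0$ and $\ell=6r$. Thus a success rate of 90% on one grid of side greater than $14r$ implies that $O(\ln N)$ runs suffice, with high probability, on every larger grid.

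We now give a coupled example in which ordinary multistart needs exponentially many runs even if they are not truncated. On a grid of dimension $d$, let $E$ be a symmetric matrix supported on the edges, with $\|E\|\le1/5$. Take $f=0$, $0<\epsilon\le1/2$, and

$$
h(x)=(I+E)\,e(x),\qquad e_i(x)=x_i^2-\tfrac12,\qquad\Omega=[-\epsilon,1]^N,
$$

with a uniformly distributed initial point. A gradient step with $s\le1/(8\rho)$ and $\|\lambda\|\le\rho$ multiplies each $x_i$ by a positive number before projecting. A negative coordinate therefore stays in $[-\epsilon,0]$, while feasibility requires $x_i^2=1/2$. A run made of any number of such steps has a feasible limit point with probability at most $(1+\epsilon)^{-N}$.

Now use $T$ steps with $s=1/(8\rho)$ and $\lambda=0$, and suppose first that all $\xi_i\ge\epsilon$. Put $y=x_i^2$ and $w=[(I+E)^2e(x)]_i$. Then $|w-e_i|\le\|e\|/2\le1/4$, and a step replaces $y$ by $\min\{1,y(1-w/4)^2\}$. There are three cases:

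- If $y\le1/8$, then $y$ grows by a factor of at least $(33/32)^2$.
- If $1/8\le y\le1/4$, then $y$ does not decrease.
- If $y\ge1/4$, then the new value exceeds $1/8$.

After $O(\ln(1/\epsilon))$ steps, all the values $y$ remain at least $1/8$. From then on, $y(1-w/4)^2=y-\kappa w$ with $\kappa=y(1/2-w/16)\in[1/20,1]$. The new $|e_i|$ is at most $(1-\kappa)|e_i|+\kappa\|e\|/2\le\frac{39}{40}\|e\|$.

Hence $T=O(\ln(1/\epsilon))$ steps give $\|e\|\le1/200$. At such a point $x\in[0.7,0.72]^N$, $\|h(x)\|\le1/120$ and $\|h'(x)^{-1}\|\le1$. All sites pass the linearization test with $\Lambda=3$, $\sigma=1/2$, $\delta=1/60$ and an $R$ that depends only on $d$. By locality, for a random initial point,

$$
\pi(B(i,\ell))\ge1-2\epsilon\,(2\ell+2r+1)^d.
$$

For fixed $q$, the right-hand side tends to 1 as $\epsilon\to0$. So Theorem 3.2 applies for a fixed small $\epsilon$ and all $N$, and the number of runs falls from exponential to logarithmic.

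The example also admits arbitrarily difficult sites. Given $q<1/2$, choose $\epsilon$ so that the bound above is at least $1/2$. At sites more than $2(\ell+r)$ apart, change the initial distribution so that $\xi_i\ge\epsilon$ has probability only $2q$. Each ball $B(i,\ell+r)$ contains at most one such site, so $\pi(B(i,\ell))\ge q$ still holds.

### 4.2 Infeasible examples

We show that both factors $r$ and $\ln(1/q)$ in the radius are necessary. We use the fact that satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences per variable [20].

**Theorem 4.1** *Fix the safeguards, a schedule with $T\ge1$ gradient steps, and an integer $k\ge1$. Put $q=2^{-(4k+9)}$ and use the residual test with $\eta=0$. From any formula as above one can construct, in polynomial time, a problem (1) with quadratic data on a graph of degree at most four, and independent initial distributions, such that:*

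- *the problem is feasible if and only if the formula is satisfiable;*
- *$\pi(B(i,kT))\ge q$ for every site $i$.*

*Proof* Create a site for each variable and each clause, and call these sites *junctions*. For each occurrence, join the variable to the clause by a path with $(2k+3)T$ internal sites, numbered $1,2,\dots$ from the variable. Let $i^-$ be the predecessor of an internal site $i$.

Every site has one variable $x_i\in[0,1]$; those of the clause sites are not used. Impose

$$
x_i(1-x_i)\le\tfrac18\ \text{ at variable and internal sites},\qquad(x_i-x_{i^-})^2\le\tfrac14\ \text{ at internal sites}.
$$

At a clause site, require its three literals to add up to at least $1/2$. A literal is $x_j$ or $1-x_j$, where $j$ is the last internal site of the corresponding path.

The first constraints put each value at distance less than $1/6$ from 0 or 1. The second make the rounded value constant along each path. The clause constraint then forces a true literal. Conversely, a satisfying assignment gives a feasible point. This proves the first statement.

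Call *sources* the variable sites and the internal sites whose number is a multiple of $T$. Their initial values are fair bits. The other internal sites, called *followers*, start at 0. Define

$$
f(x)=C\sum_{i\text{ source}}x_i(1-x_i)+C\sum_{i\text{ follower}}x_i(1-2x_{i^-}).
$$

Consider a Boolean point at which $x_i\le x_{i^-}$ for every follower. If $i$ is a source with $x_i=1$, or a follower with $x_{i^-}=1$, then $\partial f/\partial x_i\le-C$. At all other sources and followers, $\partial f/\partial x_i=C$.

The partial derivatives of $L_\rho-f$ are bounded in terms of the schedule and the safeguards alone. Choose an integer $C$ that exceeds this bound by at least the reciprocal of the smallest steplength. Each gradient step then keeps the sources fixed and gives each follower the previous value of its predecessor. The inequalities $x_i\le x_{i^-}$ are preserved. After $T$ steps, each follower agrees with the nearest source before it.

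The outcome on $B(i,kT)$ is therefore determined by the sources in $B'=B(i,(k+1)T)$. This ball contains at most one junction. The rest of it consists of at most four path segments, with at most $4(k+1)T$ sites in total. So $B'$ contains at most $4(k+1)+4+1=4k+9$ sources.

Some choice of their values resolves all of $B(i,kT)$. If $B'$ contains no clause site, set them all to zero. Otherwise, give the sources on each of the three segments the value that makes its literal true. This choice has probability at least $q$. □

Here $r=2T+1$, and the radius in (7) satisfies $\ell<14000\,kT$. If $\ell$ is divided by 14000 in the hypothesis of Theorem 3.1, unsatisfiable formulas show that its existence statement becomes false. Under this weaker hypothesis, deciding feasibility is NP-hard for every fixed $T$ and $k$.

## 5 Conclusions

For solvers of finite range and independent initial blocks, the number of restarts can be governed by local reliability. Any success probability $q$ on balls of radius of order $r\ln(e/q)$ leads to a number of runs that is logarithmic in the size of the problem and nearly linear in $1/q$. The order of the radius cannot be improved. This gives a precise form to the expectation in [13] that short runs help repeated applications of a local solver, provided that the restarts keep what has already succeeded.

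Our constants are large, and we have made no numerical experiments. Methods with global line searches, global penalty updates or global factorizations do not in general satisfy Assumption A with a small $r$. It would be useful to extend Theorem 3.1 to methods whose dependence on distant initial values decays without vanishing.
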